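# Identification of Average Treatment Effects in Nonparametric Panel Models with Informed Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factor unconfoundedness makes the treatment in a unit-period cell independent of that cell's control outcome, given the factors. It leaves the treatment free to respond to every other shock in the panel. This paper asks how much of that freedom is compatible with identification, and gives necessary and sufficient conditions for two broad classes of information structures. When units do not forget, the average effect on the treated is identified exactly when sets of mutually informed cells are negligible both within units and within periods. When information follows a network and a calendar, it is identified exactly when every large block of the panel contains one difference-in-differences comparison in which three cells are uninformed about the fourth. When these conditions fail, assignment alone can make independent coin flips indistinguishable from a factor model. Assignment rules that are monotone in the other outcomes never cause this failure, however much they know.

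## 1 Introduction

Panel data are often used to adjust for confounders that were never measured. Athey and Imbens (2025) formalize this practice without functional form restrictions. In a panel of $N$ units and $T$ periods, they write the control outcome as

$$Y_{it}(0)=g(\alpha_i,\beta_t,\varepsilon_{it}),\qquad\textbf{(Factor Model)}\tag{1}$$

and they require of the binary treatment that

$$W_{it}\perp\!\!\!\perp Y_{it}(0)\mid\alpha_i,\beta_t.\qquad\textbf{(Latent Factor Unconfoundedness)}\tag{2}$$

Their target, and ours, is

$$\tau=\sum_{i,t}W_{it}\bigl(Y_{it}(1)-Y_{it}(0)\bigr)\Big/\sum_{i,t}W_{it}.\qquad\textbf{(ATT)}\tag{3}$$

Condition (2) concerns one cell $(i,t)$ at a time. With independent shocks, it holds whenever the decision about a cell ignores that cell's own shock. The decision may still use the history of the panel, the current circumstances of other units, and advance knowledge of the future. How much of this can it use before $\tau$ ceases to be identified?

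Say that one cell *sees* another if its assignment may use the other's shock. A *clique* is a set of cells that all see each other. If the factors are observed, stratification is consistent unless one clique holds a positive fraction of all $NT$ cells. Latent factors bring a new danger. They must be learned from the control outcomes, and an informed mechanism can select those outcomes so that they display factors that do not exist.

We determine when this can happen in two classes of information structures. The first contains every structure in which units retain what they have learned. There the only obstacles are large cliques within single units and large cliques within single periods (Theorem 3). The second allows forgetting, and builds information from a unit's own shocks, those of its peers in an arbitrary network, and a public record. There identification is equivalent to a condition on $2\times2$ comparisons (Theorem 4).

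The conditions allow a great deal. A unit may know the whole past of the panel, its own next $o(T)$ shocks, and the present and future of all its peers, provided the peer network has no clique of order $N$. When the conditions fail, however, we construct two models with exactly the same distribution of the data and different values of $\tau$. Outside the two classes, the same construction can defeat identification even when no two cells see each other.

## 2 Related Literature

The closest positive result is that of Dwivedi et al. (2022), who estimate counterfactual means in a nonlinear factor model when assignment adapts to the past of all units. Zhang (2026) also combines latent heterogeneity with dynamic selection. In the main results of Abadie et al. (2024), assignment and outcome noise are independent given the factors. Deaner, Hsiang and Zeleneev (2026) use (2) together with a long untreated history. These papers obtain rates and inference that we do not pursue. We know of no earlier characterization of the information that assignment may use in a latent factor model. In particular, we allow cells to see each other in cycles, so that no martingale ordering exists.

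Ghanem, Sant'Anna and Wüthrich (2022) ask a related question about parallel trends, which they link to what units know when selecting into treatment.

Our estimator is a standard low-rank imputation; compare Bai (2009), Athey et al. (2021), and Fernández-Val, Freeman and Weidner (2021). Reducing its analysis to an operator norm is also standard (Moon and Weidner, 2017), as is bounding that norm by counting four-cycles (Chung, Graham and Wilson, 1989). The new step is to control the count under informed assignment.

The parity device in Theorem 2 comes from hat guessing games (Butler et al., 2008). The proof of Lemma 1 follows the pattern of the variance drop lemma of Madiman and Barron (2007). The influence bound for monotone functions is classical (O'Donnell, 2014).

## 3 Set Up

Write $c=(i,t)$ for a cell, $n=NT$, and $h=1/N+1/T$. We observe $W_c$, the outcome $Y_c=Y_c(W_c)$, and a binary exogenous covariate $X_c$. Factors and covariates are held fixed. The constants $d\in\mathbb N$, $L>0$ and $\rho\in(0,1/2)$ do not change with the panel, and $C$ denotes a constant depending only on them.

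**Assumption 1 (Outcome Model).** *$Y_{it}(0)=g(\alpha_i,\beta_t,X_{it},\varepsilon_{it})$, where $g$ takes values in $[0,1]$, the $\varepsilon_{it}$ are i.i.d., and $\alpha_i\in[0,1]^d$. The function $\mu(\alpha,\beta,x)=\mathbb E[g(\alpha,\beta,x,\varepsilon_{it})]$ is $L$-Lipschitz in $\alpha$ for the supremum norm.*

Each cell also has a lottery number $U_c$. These are i.i.d. uniform on $[0,1]$ and independent of the shocks. Put $Z_c=(\varepsilon_c,U_c)$. An *information structure* gives each cell $c$ a set $\mathcal I(c)$ of cells that it sees, with $c\notin\mathcal I(c)$.

**Assumption 2 (Informed Assignment).** *$W_c=\mathbf 1\{U_c\le p_c\}$, where $p_c$ is a measurable function of $(Z_{c'})_{c'\in\mathcal I(c)}$ with values in $[\rho,1-\rho]$.*

**Remark 1.** The rules $p_c$ are unknown, and they may depend arbitrarily on all factors and covariates. For every information structure, $W_c$ is independent of $Y_c(0)$ and overlap holds. If $\varepsilon_c$ also generates $Y_c(1)$ and each cell sees all earlier periods, the rules include sequential policies based on past treatments and outcomes.

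**Remark 2.** We take the shocks to be independent over time because otherwise a response to last period's shock would generally violate (2) itself.

For a given information structure, define

$$r=\inf_{\hat\tau}\,\sup\,\mathbb E|\hat\tau-\tau|.$$

The supremum is over all factors, covariates, outcome models and rules that satisfy Assumptions 1 and 2. The estimator may use the information structure. Let $r_0\le r$ be the same quantity with $X_c\equiv0$. Along a sequence of panels, we call $\tau$ *identified* if $r\to0$. If no cell is treated, we set $\tau$ and our estimates of it to zero.

## 4 Identification of the Conditional Means

Let $\mu_c=\mathbb E[Y_c(0)]$ and $\eta_c=Y_c(0)-\mu_c$. The residuals that survive selection are $V_c=(1-W_c)\eta_c$. Writing $\mathbb E_c$ for integration over $Z_c$ alone, we have

$$|V_c|\le1,\qquad \mathbb E_cV_c=0,\qquad V_c\text{ depends only on }Z_c\text{ and }(Z_{c'})_{c'\in\mathcal I(c)}.\tag{4}$$

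For a fixed set of cells $A$, the matrix $V^A$ with entries $V_c\mathbf 1\{c\in A\}$ also satisfies (4). We measure the factor structure created by selection by

$$\Delta^4=\max_A\frac1{n^2}\sum_{i,j,t,s}\mathbb E\bigl[V^A_{it}V^A_{is}V^A_{jt}V^A_{js}\bigr].\tag{5}$$

The sum is the expected sum of the fourth powers of the singular values of $V^A$. Hence the operator norm satisfies $\mathbb E\|V^A\|\le\Delta\sqrt n$.

Our main tool for bounding $\Delta$ is the following inequality.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m$ be independent. For each $v$, let $F_v$ be a square integrable function of $\zeta_v$ and $(\zeta_w)_{w\in J(v)}$ that integrates to zero over $\zeta_v$. Let $\omega$ be the size of the largest set $Q$ such that $w\in J(v)$ for all distinct $v,w\in Q$. Then*

$$\mathbb E\Bigl(\sum_vF_v\Bigr)^2\le\omega\sum_v\mathbb EF_v^2.$$

We call $\omega$ the *clique number* of the family $J$. It can be $o(m)$ even when nearly all pairs see each other.

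The estimator depends on an integer $k\ge1$. For each $x\in\{0,1\}$, let $\hat M^x$ minimize

$$\sum_{c:X_c=x}(1-W_c)(Y_c-M_c)^2$$

over matrices $M\in[0,1]^{N\times T}$ of rank at most $k^d$. Put $\hat\mu_c=\hat M^{X_c}_c$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\frac1n\sum_c\mathbb E(\hat\mu_c-\mu_c)^2\le C\bigl\{k^{-2}+k^d(\Delta+h^{1/4})\bigr\}.$$

Two sufficient conditions for $\Delta\to0$ place no restriction on which cells see which.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) If each cell sees at most $m$ cells, then $\Delta^4\le(2m+1)h$.*

*(ii) Suppose each $p_c$ is a function of $(Y_{c'}(0))_{c'\ne c}$ that, in each argument, is either everywhere nondecreasing or everywhere nonincreasing. Then $\Delta^4\le h+3\sqrt h$.*

**Remark 3.** Part (ii) covers threshold rules based on any linear index of the other control outcomes, with weights of either sign. The index may involve the entire past, present and future of the panel.

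## 5 Estimating Average Treatment Effects

Define $\hat\tau=\sum_cW_c(Y_c-\hat\mu_c)/\sum_cW_c$.

**Corollary 1.** *Under Assumptions 1 and 2, if $\Delta^4+h\le\delta$ and $k=\lceil\delta^{-1/(4d+8)}\rceil$, then*

$$\mathbb E|\hat\tau-\tau|\le C\delta^{1/(4d+8)}.$$

We next describe what can go wrong. A *block* is a set of cells of the form $I\times S$.

**Definition 1.** *A set of cells $D$ is* sealed *if for every $c'\in D$ there is an array $\phi_{c'}(i,t)=u_i(c')+v_t(c')$, with integer $u_i(c')$ and $v_t(c')$, that equals one at $c'$ and equals zero at every other cell of $D$ that does not see $c'$.*

In a sealed set, even a two-way fixed effect model cannot predict a cell from those cells of the set that are uninformed about it. Put $\gamma=\min(1-2\rho,L/2)$ and $c_0=\gamma^2/16$.

**Theorem 2.** *Let $D$ be sealed. There are two mixtures of models satisfying Assumptions 1 and 2 that give the same distribution of the observed data. In the first, the control outcomes are i.i.d. fair coin flips. In the second, assignment uses no shocks. The expectations of $\sum_cY_c(0)$ under the two differ by at least $\gamma^2|D|/8$, and*

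$$r\ge c_0|D|/n.$$

*If $D$ is a block, the same bound holds for $r_0$.*

The idea is easiest to see when each cell sees the rest of its period. Attach a sign to each shock. The product of the other units' signs equals the unit's own sign times the product of all signs. Selecting on it is therefore selecting on one's own shock, in a direction common to the period. The researcher mistakes that direction for a time effect.

**Remark 4.** Suppose the whole panel is sealed, as in this example. Then both mixtures satisfy Assumptions 1–5 of Athey and Imbens (2025), with their rank condition read on the support of $\alpha_i$. The first has constant factors, and the mixing is part of its assignment mechanism. The second has i.i.d. factors $a_i,b_t\in\{-1,1\}$ and can be written with $g=\frac12(1+ab)\varepsilon^++\frac12(1-ab)\varepsilon^-$ for Bernoulli variables $\varepsilon^\pm$. For $\gamma=1/2$, the two limits of $\tau$ differ by $1/15$. Some restriction on the joint distribution of assignments must therefore accompany (2).

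We now show that, in two classes of structures, large sealed sets are the only obstacle to identification.

**Assumption 3 (Recall).** *For all $i$ and all $t<s$, $\ \mathcal I(i,t)\setminus\{(i,s)\}\subseteq\mathcal I(i,s)$.*

Under recall, each unit may learn each shock at any date, or never. Whatever it has learned stays available, except that a cell's own shock is excluded from that cell's decision. Let $\omega_{i\cdot}$ be the size of the largest clique within unit $i$, and $\omega_{\cdot t}$ that of the largest clique within period $t$. Define

$$\theta=\frac1N\sum_i\frac{\omega_{i\cdot}}T+\frac1T\sum_t\frac{\omega_{\cdot t}}N.$$

**Theorem 3.** *Under Assumptions 1–3,*

$$\tfrac12c_0\,\theta\le r\le C\,\theta^{1/(4d+8)}.$$

*Hence $\tau$ is identified if and only if $\theta\to0$.*

The second class drops recall.

**Assumption 4 (Network and Calendar).** *There are peer sets $\mathcal N_i\not\ni i$ and sets of periods $\mathcal O_t,\mathcal P_t,\mathcal R_t$ such that*

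$$\mathcal I(i,t)=\bigl(\{i\}\times\mathcal O_t\bigr)\cup\bigl(\mathcal N_i\times\mathcal P_t\bigr)\cup\bigl(\{1,\dots,N\}\times\mathcal R_t\bigr).$$

*Here $t\notin\mathcal O_t$, $\ \mathcal R_t\subseteq\mathcal O_t$, and $\mathcal R_t\subseteq\mathcal R_s$ for $t<s$.*

The three terms are own information, peer information, and a public record. Let $\omega_N$, $\omega_O$ and $\omega_{OP}$ be the clique numbers of the families $(\mathcal N_i)$, $(\mathcal O_t)$ and $(\mathcal O_t\cup\mathcal P_t)$. Let $\ell$ be the number of periods with $t\in\mathcal P_t$. Define

$$\kappa=\max\Bigl\{\frac1N,\ \ \frac{\omega_O}T,\ \ \frac{\omega_N}N\cdot\frac{\max(\ell,\omega_{OP})}T\Bigr\}.$$

A *blind comparison* consists of four cells $(j,s),(j,t),(i,s),(i,t)$, with $i\ne j$ and $t\ne s$, such that none of the last three sees $(j,s)$.

**Theorem 4.** *Under Assumptions 1, 2 and 4,*

$$c_0\,\kappa\le r_0\le r\le C\,\kappa^{1/(8d+16)}.$$

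*The following are equivalent:*

*(a) $\tau$ is identified;*

*(b) $\kappa\to0$;*

*(c) the largest block containing no blind comparison has $o(NT)$ cells.*

**Remark 5.** Condition (c) asks for just one blind comparison in each large block. The estimator does not need to find these comparisons. It uses the information structure only through the choice of $k$.

**Remark 6.** The lower bound in Theorem 3 uses the covariate, because the cliques need not line up in a block. The lower bound in Theorem 4 does not. Both are worst cases over the factor values. If only part of the panel is sealed, a researcher who assumes identically distributed factors may be able to extrapolate from the rest.

## 6 Foresight, Hidden Lags, and Observed Factors

Let $N,T\to\infty$. The first application adds foresight and peer information to a sequential design.

**Corollary 2.** *Suppose each cell sees the whole past of the panel, the next $f<T$ periods of its own unit, and all periods of its unit's peers. Then $\tau$ is identified if and only if $f=o(T)$ and $\omega_N=o(N)$.*

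For example, divide the units into groups of slowly growing size $m$, and let each unit's peers be everyone outside its group. Then $\omega_N=N/m$. With $f=o(T)$, the effect is identified although each decision may use almost the entire panel.

The second application has a fixed pattern of leads and lags. A set $\mathcal H$ of nonzero integers is *intersective* if the largest subset of $\{1,\dots,T\}$ with no difference in $\mathcal H$ has size $o(T)$.

**Corollary 3.** *Suppose $(i,t)$ sees $(j,s)$ exactly when $s-t\notin\mathcal H\cup\{0\}$. Then $\tau$ is identified if and only if $\mathcal H$ is intersective.*

The positive squares are intersective (Furstenberg, 1977; Sárközy, 1978). So it suffices to hide the present and the shocks $1,4,9,\dots$ periods ahead. It does not suffice to hide the present and every odd lead and lag, although that conceals half of the panel.

Finally we compare latent factors with observed ones.

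**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose also that the factors are observed, that $\beta_t\in[0,1]^d$, and that $\mu$ is $L$-Lipschitz in $\beta$. If the largest clique has $o(NT)$ cells, a stratification estimator of $\tau$ is uniformly consistent.*

With observed factors, any $o(NT)$ shocks per decision are therefore harmless. With latent factors, Proposition 1 allows $o(\min(N,T))$, and this order is sharp. For instance, if $T\le N$, let each unit's cells in the first $m+1$ periods see each other. These cells form a sealed block of density $(m+1)/T$.

The difference persists without any mutual information between cells. Let $(i,t)$ see $(j,s)$ exactly when

$$(s=t\text{ and }j<i)\qquad\text{or}\qquad(s\ne t\text{ and }j>i).$$

No two cells see each other, so Proposition 2 applies if the factors are observed. Yet the arrays $\phi_{(j,s)}(i,t)=\mathbf 1\{t=s\}-\mathbf 1\{i<j\}$ show that the whole panel is sealed. With latent factors, $r_0\ge c_0$ for every $N$ and $T$. This example also shows that recall cannot be dropped from Theorem 3.

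## 7 Conclusion

When confounders must be learned from outcomes, it matters what assignment knows about other cells. We have found the exact limit for all information structures with recall, and for those built from a network and a calendar. Within that limit a standard low-rank imputation is consistent. Beyond it no estimator is.

For arbitrary structures, Corollary 1 gives a sufficient condition and Theorem 2 a necessary one, and we have not shown that they coincide. We also do not claim that the exponents in the upper bounds are sharp.

## Appendix A: Proofs and Additional Results

In bounding (5) we fix $A$ and write $V$ for $V^A$. The sum in (5) can be written in either of the forms

$$\sum_{t,s}\mathbb E\Bigl(\sum_iV_{it}V_{is}\Bigr)^2=\sum_{i,j}\mathbb E\Bigl(\sum_tV_{it}V_{jt}\Bigr)^2.\tag{A1}$$

**Proof of Lemma 1.** We use the Hoeffding decomposition (Efron and Stein, 1981). Let $\mathbb E_w$ integrate out $\zeta_w$, and put

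$$P_S=\prod_{w\in S}(\mathrm{Id}-\mathbb E_w)\prod_{w\notin S}\mathbb E_w.$$

These are mutually orthogonal projections that sum to the identity. We have $P_SF_v=0$ if $v\notin S$, because $\mathbb E_vF_v=0$. We also have $P_SF_v=0$ if $S$ contains an index outside $J(v)\cup\{v\}$.

So if $P_SF_v$ and $P_SF_w$ are both nonzero and $v\ne w$, then $w\in S\setminus\{v\}\subseteq J(v)$, and likewise $v\in J(w)$. For each $S$, at most $\omega$ of the $P_SF_v$ are therefore nonzero. By the Cauchy–Schwarz inequality,

$$\mathbb E\Bigl(\sum_vF_v\Bigr)^2=\sum_S\mathbb E\Bigl(\sum_vP_SF_v\Bigr)^2\le\omega\sum_S\sum_v\mathbb E(P_SF_v)^2=\omega\sum_v\mathbb EF_v^2.\qquad\square$$

**Proof of Theorem 1.** Fix $x$, and let $A=\{c:X_c=x\}$ and $K=k^d$. Divide $[0,1]^d$ into $K$ cubes of side $1/k$. Let $\bar\alpha_i$ be the center of the cube containing $\alpha_i$. The matrix $M^*_{it}=\mu(\bar\alpha_i,\beta_t,x)$ is feasible, and $|M^*_c-\mu_c|\le L/k$ on $A$.

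Put $H=\hat M^x-M^*$. Optimality of $\hat M^x$ gives

$$\sum_A(1-W_c)H_c^2\le2\sum_AV_cH_c+2\sum_A(1-W_c)(\mu_c-M^*_c)H_c.$$

Applying $2ab\le2a^2+b^2/2$ to the last sum, we obtain

$$\sum_A(1-W_c)H_c^2\le4\sum_AV_cH_c+4L^2n/k^2.$$

Let $G_c=(\mathbf 1\{U_c>1-\rho\}-\rho)\mathbf 1\{c\in A\}$. Assumption 2 gives $1-W_c\ge\rho+G_c$ on $A$. The entries of $G$ are independent, centered and bounded by one. In the analogue of (5) for $G$, only terms with $i=j$ or $t=s$ survive, so $\mathbb E\|G\|\le h^{1/4}\sqrt n$.

If a matrix $B'$ has rank at most $q$ and entries in $[-1,1]$, then $|\sum_cB_cB'_c|\le\|B\|\sqrt{qn}$ for every matrix $B$. The rank of $H$ is at most $2K$, and the rank of its entrywise square is at most $4K^2$. Hence

$$\rho\sum_AH_c^2\le4\sqrt{2Kn}\,\|V^A\|+2K\sqrt n\,\|G\|+4L^2n/k^2.$$

Take expectations, use $(\hat\mu_c-\mu_c)^2\le2H_c^2+2L^2/k^2$ on $A$, and sum over $x$. $\square$

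**Proof of Proposition 1.** For $c'\ne c$, let $p'_c$ and $V'_c$ be the values of $p_c$ and $V_c$ after $Z_{c'}$ is replaced by an independent copy. Put $\iota(c,c')=\mathbb E|p_c-p'_c|$. Since $U_c$ is independent of $(p_c,p'_c)$, we have $\mathbb E|V_c-V'_c|\le\iota(c,c')$.

Take $i\ne j$, $t\ne s$ and $c'=(j,s)$. By (4), $\mathbb E[V'_{it}V'_{is}V'_{jt}V_{js}]=0$. Therefore

$$\bigl|\mathbb E[V_{it}V_{is}V_{jt}V_{js}]\bigr|\le\iota((j,t),c')+\iota((i,s),c')+\iota((i,t),c').$$

Let $\Lambda(q)$ be the largest sum of $\iota(c,c')$ over at most $q$ cells $c'$ with $c$ fixed. Summing over $i,j,t,s$ gives

$$\Delta^4\le h+\Lambda(T)/T+\Lambda(N)/N+\Lambda(n)/n.$$

In case (i), $\Lambda(q)\le m$, and the claim follows.

In case (ii), let $y=Y_{c'}(0)$ and let $y'$ be its copy. Put $\psi_{c'}=\mathbb E[\operatorname{sign}(y-y')\mid y]$. Monotonicity and the symmetry between $y$ and $y'$ give

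$$\iota(c,c')=\bigl|\mathbb E[(p_c-p'_c)\operatorname{sign}(y-y')]\bigr|=2\bigl|\mathbb E[p_c\psi_{c'}]\bigr|.$$

The $\psi_{c'}$ are independent, centered and bounded by one. Bessel's inequality yields $\sum_{c'}\iota(c,c')^2\le4\operatorname{Var}(p_c)\le1$. Thus $\Lambda(q)\le\sqrt q$, which proves the claim. $\square$

**Proof of Corollary 1.** Let $n_1=\sum_cW_c$. Then $|\hat\tau-\tau|\le1$, and

$$n_1(\hat\tau-\tau)=\sum_c\eta_c-\sum_cV_c+\sum_cW_c(\mu_c-\hat\mu_c).$$

Because $n_1\ge\#\{c:U_c\le\rho\}$, Chebyshev's inequality gives $\Pr(n_1<\rho n/2)\le4/(\rho n)$. Consequently

$$\mathbb E|\hat\tau-\tau|\le\frac Cn\Bigl(\sqrt n+\mathbb E\Bigl|\sum_cV_c\Bigr|+\sum_c\mathbb E|\hat\mu_c-\mu_c|\Bigr).\tag{A2}$$

We may assume $\delta\le1$. Then $n^{-1/2}\le h\le\delta$, and $\mathbb E|\sum_cV_c|\le\sqrt n\,\mathbb E\|V\|\le n\delta^{1/4}$. For the stated $k$, Theorem 1 bounds the mean squared error by $C\delta^{1/(2d+4)}$. The Cauchy–Schwarz inequality completes the proof. $\square$

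**Proof of Theorem 2.** In both mixtures set $X_c=\mathbf 1\{c\in D\}$ and $Y_c(1)=0$.

*The first mixture.* Let $\varepsilon_c=(y_c,\sigma_c)$, where $y_c$ is a fair bit. Set $\sigma_c=1$ if $y_c=1$, and let $\sigma_c$ be a fair sign if $y_c=0$. Put $Y_c(0)=y_c$.

Draw fair signs $a_i^0$ and $b_t^0$, independent of each other and of all $Z_c$. They index the assignment rules over which we mix. With $u,v$ as in Definition 1, put

$$a_i=a_i^0\prod_{c'\in D}\sigma_{c'}^{\,u_i(c')},\qquad b_t=b_t^0\prod_{c'\in D}\sigma_{c'}^{\,v_t(c')},\qquad z_{it}=X_{it}a_ib_t.$$

The rules are

$$1-p_c=(1+\gamma z_c\sigma_c)/2.$$

They take values in $[\rho,1-\rho]$ and are constant outside $D$. For $c=(i,t)\in D$,

$$z_c\sigma_c=a_i^0b_t^0\,\sigma_c\prod_{c'\in D}\sigma_{c'}^{\,\phi_{c'}(c)}.$$

The factor $\sigma_c$ cancels because $\phi_c(c)=1$. Every other cell that $c$ does not see has exponent zero. So Assumption 2 holds for each value of $(a^0,b^0)$.

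Given all the $Z_c$, the vector $(a,b)$ is uniform on $\{-1,1\}^{N+T}$. It is therefore independent of the $Z_c$. Conditional on $(a,b)$, the observed cells are thus independent, with

$$\Pr(W_c=0,Y_c=1\mid a,b)=\frac{1+\gamma z_c}4,\qquad\Pr(W_c=0,Y_c=0\mid a,b)=\frac14.\tag{A3}$$

*The second mixture.* Now draw independent fair signs $a_i,b_t$ as the factors, and again put $z_{it}=X_{it}a_ib_t$. Given the factors, let all outcomes and treatments be independent Bernoulli variables with

$$\mu_c=\frac{1+\gamma z_c}{2+\gamma z_c},\qquad1-p_c=\frac{2+\gamma z_c}4.$$

Take $\beta_t=b_t$, and let the first coordinate of $\alpha_i$ be $(1+a_i)/2$. The same formula defines $\mu$ for all $a\in[-1,1]$, with Lipschitz constant at most $2\gamma\le L$ in $\alpha$. Assumptions 1 and 2 hold, and so does (A3). The two mixtures therefore give the same distribution of the data.

*The gap.* Outside $D$, the mean of $Y_c(0)$ is $1/2$ in both mixtures. On $D$ it is $1/2$ in the first, and in the second it is

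$$\frac12\Bigl(\frac{1+\gamma}{2+\gamma}+\frac{1-\gamma}{2-\gamma}\Bigr)=\frac12-\frac{\gamma^2}{2(4-\gamma^2)}\le\frac12-\frac{\gamma^2}8.$$

Now $n_1\tau=\sum_cY_c-\sum_cY_c(0)$. For any estimator $\tilde\tau$ with finite risk, the two expectations of $n_1(\tilde\tau-\tau)$ thus differ by at least $\gamma^2|D|/8$. One of them is at least $\gamma^2|D|/16$ in absolute value. Since $n_1\le n$, and the worst-case risk is at least the risk under any mixture, $r\ge c_0|D|/n$.

If $D=I\times S$, replace $a_i$ by zero outside $I$ and $b_t$ by zero outside $S$. Then $z_{it}=a_ib_t$, and the construction needs no covariate. $\square$

**Proof of Theorem 3.** *Lower bound.* Choose a largest clique within each unit. The union of these cliques is sealed, with $\phi_{(j,s)}(i,t)=\mathbf 1\{i=j\}$. The union of a largest clique from each period is also sealed, with $\phi_{(j,s)}(i,t)=\mathbf 1\{t=s\}$. The two sizes sum to $n\theta$. Apply Theorem 2 to the larger set.

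*Upper bound.* For $t<s$, let $B_{ts}$ be the set of units $i$ such that $(i,t)$ sees $(i,s)$. For fixed $i$ and $t$, recall implies that the later cells of unit $i$ seen by $(i,t)$ form a clique. Hence

$$\sum_{t<s}|B_{ts}|\le T\sum_i\omega_{i\cdot}.$$

Fix $t<s$ and condition on all $Z_c$ outside period $s$. For $i\notin B_{ts}$, the product $V_{it}V_{is}$ integrates to zero over $Z_{is}$. By recall, it depends on $Z_{js}$, for $j\ne i$, only if $(i,s)$ sees $(j,s)$. Lemma 1 bounds the second moment of the sum of these products by $N\omega_{\cdot s}$. The remaining products sum to at most $|B_{ts}|\le N$ in absolute value. Therefore

$$\mathbb E\Bigl(\sum_iV_{it}V_{is}\Bigr)^2\le2N\omega_{\cdot s}+2N|B_{ts}|.$$

By (A1), $\Delta^4\le1/T+4\theta$. Since $h\le\theta$, Corollary 1 applies with $\delta=6\theta$. $\square$

**Lemma A1.** *Under Assumptions 1, 2 and 4,*

$$\Delta^4\le\frac1N+\frac{2\ell^2}{T^2}+\frac{2\omega_{OP}}T\qquad\text{and}\qquad\Delta^4\le\frac1T+\frac{2\omega_N}N+\frac{4\omega_O}T.$$

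**Proof of Lemma A1.** For the first bound, fix $i\ne j$ and condition on all $Z_c$ outside unit $j$. If $t\notin\mathcal P_t$, then $(i,t)$ does not see $(j,t)$, because also $t\notin\mathcal R_t$. So $V_{it}V_{jt}$ integrates to zero over $Z_{jt}$. It depends on $Z_{js}$ only for $s\in\{t\}\cup\mathcal O_t\cup\mathcal P_t$. Apply Lemma 1 to these periods, and bound each of the other $\ell$ terms by one. This gives

$$\mathbb E\Bigl(\sum_tV_{it}V_{jt}\Bigr)^2\le2\ell^2+2T\omega_{OP}.$$

The first bound follows from (A1).

For the second bound, fix $t<s$. Let $\zeta_i=(Z_{iu})_{u\notin\mathcal R_s}$, and let $\Sigma^i_{ts}$ be the result of integrating $V_{it}V_{is}$ over $\zeta_i$. Condition on all $Z_c$ in the periods $\mathcal R_s$. Because $\mathcal R_t\subseteq\mathcal R_s$, the difference $V_{it}V_{is}-\Sigma^i_{ts}$ then depends only on $\zeta_i$ and $(\zeta_j)_{j\in\mathcal N_i}$. It integrates to zero over $\zeta_i$, and its second moment is at most one. By Lemma 1,

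$$\mathbb E\Bigl(\sum_i(V_{it}V_{is}-\Sigma^i_{ts})\Bigr)^2\le N\omega_N.\tag{A4}$$

Next fix $i$ and $t$, and put $q=\sum_{s>t}\mathbb E(\Sigma^i_{ts})^2$. Since $\Sigma^i_{ts}$ is a conditional expectation of $V_{it}V_{is}$,

$$q=\mathbb E\Bigl[V_{it}\sum_{s>t}V_{is}\Sigma^i_{ts}\Bigr].$$

The variable $\Sigma^i_{ts}$ depends on unit $i$ only through the periods $\mathcal R_s\subseteq\mathcal O_s$. Given the other units, $V_{is}\Sigma^i_{ts}$ therefore depends only on $Z_{is}$ and $(Z_{iu})_{u\in\mathcal O_s}$, and it integrates to zero over $Z_{is}$. The Cauchy–Schwarz inequality and Lemma 1 give $q\le(\omega_Oq)^{1/2}$, that is,

$$\sum_{s>t}\mathbb E(\Sigma^i_{ts})^2\le\omega_O.\tag{A5}$$

Combining (A4) and (A5),

$$\sum_{t<s}\mathbb E\Bigl(\sum_iV_{it}V_{is}\Bigr)^2\le\sum_{t<s}\Bigl(2N\omega_N+2N\sum_i\mathbb E(\Sigma^i_{ts})^2\Bigr)\le NT^2\omega_N+2N^2T\omega_O.$$

The second bound follows from (A1). $\square$

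**Proof of Theorem 4.** *Upper bound.* Put $a=\omega_N/N$ and $b=\max(\ell,\omega_{OP})/T$. Since $ab\le\kappa\le1$, Lemma A1 gives

$$\Delta^4\le\min(\kappa+4b,\ 5\kappa+2a)\le5\kappa+4\sqrt{ab}\le9\sqrt\kappa.$$

Also $h\le2\kappa$. Apply Corollary 1 with $\delta=11\sqrt\kappa$.

*Lower bound.* Each of the following blocks is sealed. We give $\phi=\phi_{(j,s)}(i,t)$ in each case.

1. One unit and all periods, with $\phi=\mathbf 1\{t=s\}$.
2. All units and a clique of $(\mathcal O_t)$, with $\phi=\mathbf 1\{i=j\}$.
3. A clique of $(\mathcal N_i)$ and the periods with $t\in\mathcal P_t$, with $\phi=\mathbf 1\{t=s\}$.
4. A clique of $(\mathcal N_i)$ and a clique of $(\mathcal O_t\cup\mathcal P_t)$, with $\phi=\mathbf 1\{i=j\}-\mathbf 1\{t\ne s,\ s\notin\mathcal O_t\}$.

The first three cases are immediate. In the fourth, $\phi$ equals one at $(j,s)$. Any other cell of the block where $\phi\ne0$ is of one of two kinds. Either $i=j$ and $s\in\mathcal O_t$, or $i\ne j$, $t\ne s$ and $s\notin\mathcal O_t$. In the latter case the clique properties give $j\in\mathcal N_i$ and $s\in\mathcal P_t$. In both cases the cell sees $(j,s)$.

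Taking largest cliques, one of these blocks has density $\kappa$. Theorem 2 gives $r_0\ge c_0\kappa$. Together with the upper bound, this shows that (a) and (b) are equivalent.

*Equivalence of (b) and (c).* An additive array satisfies $\phi(j,s)=\phi(j,t)+\phi(i,s)-\phi(i,t)$. So a sealed block contains no blind comparison, and (c) implies (b).

Conversely, let $I\times S$ contain no blind comparison. We show that its density is at most $2\kappa$. If $|I|=1$, the density is at most $1/N$.

Suppose $I$ contains distinct units $i,j$ with $j\notin\mathcal N_i$, and take distinct $s,t\in S$. The cell $(i,s)$ does not see $(j,s)$, so $(j,t)$ or $(i,t)$ must. Either possibility implies $s\in\mathcal O_t$, because $\mathcal R_t\subseteq\mathcal O_t$. Hence $|S|\le\omega_O$.

In the remaining case, $I$ is a clique of $(\mathcal N_i)$ with at least two members. If $s\in S$ and $s\notin\mathcal P_s$, then again $(i,s)$ does not see $(j,s)$ for distinct $i,j\in I$. So $s\in\mathcal O_t\cup\mathcal P_t$ for every other $t\in S$. These periods $s$ form a clique, which gives $|S|\le\ell+\omega_{OP}$. Since $|I|\le\omega_N$, the density is at most $2\kappa$. $\square$

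**Proof of Corollaries 2 and 3.** For Corollary 2, take $\mathcal R_t=\{s:s<t\}$, $\mathcal O_t=\{s\ne t:s\le t+f\}$ and $\mathcal P_t=\{1,\dots,T\}$. Then $\kappa=\max\{(f+1)/T,\ \omega_N/N\}$.

For Corollary 3, take the complete network, $\mathcal R_t=\emptyset$, and $\mathcal O_t=\mathcal P_t=\{s:s-t\notin\mathcal H\cup\{0\}\}$. Then $\kappa=\max\{1/N,\ \omega_O/T\}$. The cliques of $(\mathcal O_t)$ are the sets with no difference in $\mathcal H$.

Both statements now follow from Theorem 4. $\square$

**Proof of Proposition 2.** Let $\omega$ be the size of the largest clique. Form at most $2k^{2d}$ strata from the value of $X_{it}$ and the cubes of side $1/k$ containing $\alpha_i$ and $\beta_t$. Let $\hat\mu_c$ be the mean control outcome in the stratum of $c$, or zero if that stratum has no controls.

A nonempty stratum $A$ has at least $\rho|A|/2$ controls except with probability at most $4/(\rho|A|)$. By Lemma 1, $\mathbb E|\sum_AV_c|\le\sqrt{\omega|A|}$. Hence

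$$\sum_{c\in A}\mathbb E|\hat\mu_c-\mu_c|\le\frac{2L|A|}k+\frac2\rho\sqrt{\omega|A|}+\frac4\rho.$$

Inequality (A2) holds for any imputations in $[0,1]$, and $\mathbb E|\sum_cV_c|\le\sqrt{\omega n}$ by Lemma 1. Summing over strata gives

$$\mathbb E|\hat\tau-\tau|\le C\bigl(k^{-1}+k^d\sqrt{\omega/n}\bigr).$$

This tends to zero if $k$ grows slowly enough. $\square$

## References

Abadie, A., A. Agarwal, R. Dwivedi and D. Shah (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

Athey, S., M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi (2021). Matrix completion methods for causal panel data models. *Journal of the American Statistical Association* 116.

Athey, S. and G. Imbens (2025). Identification of average treatment effects in nonparametric panel models. arXiv preprint, March 2025.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

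Butler, S., M. Hajiaghayi, R. Kleinberg and T. Leighton (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics* 22.

Chung, F., R. Graham and R. Wilson (1989). Quasi-random graphs. *Combinatorica* 9.

Deaner, B., C.-W. Hsiang and A. Zeleneev (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Dwivedi, R., K. Tian, S. Tomkins, P. Klasnja, S. Murphy and D. Shah (2022). Counterfactual inference in sequential experiments. arXiv:2202.06891.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Fernández-Val, I., H. Freeman and M. Weidner (2021). Low-rank approximations of nonseparable panel models. *Econometrics Journal* 24.

Furstenberg, H. (1977). Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions. *Journal d'Analyse Mathématique* 31.

Ghanem, D., P. Sant'Anna and K. Wüthrich (2022). Selection and parallel trends. arXiv:2203.09001.

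Madiman, M. and A. Barron (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory* 53.

Moon, H. R. and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. *Econometric Theory* 33.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sárközy, A. (1978). On difference sets of sequences of integers, I. *Acta Mathematica Academiae Scientiarum Hungaricae* 31.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
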